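# One Jump: A Simpler Proof of Finite-Worker Recovery for AdaSignSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSignSGD estimates an RMS-normalized update from one sign bit per worker. Its finite-worker theorem bounds the mean error by a clipping bias, a sampling term and an exponential term. The original proof estimates magnitude and direction separately and invokes Hoeffding's inequality. We treat the signed update as a single function of the vote fraction, Lipschitz except for one jump. One pointwise inequality, the binomial variance and a count of vote patterns then prove the theorem for all parameters, with no concentration theorem. The coefficient of the exponential term also improves, to less than 5.4 times the probability clamp. For clamps up to 0.119, a nearest-point argument removes that term altogether.

## 1 Introduction

AdaSignSGD (Anonymous, 2026), which we call the source, lets $N$ workers vote on the sign of each momentum coordinate. The winning sign sets the direction of the update, and a clipped inverse Gaussian CDF turns the margin into its size. Theorem 1 of the source bounds the distance from this update to $\mu/\sqrt{\mu^2+\sigma^2}$ when the momenta are independent $\mathcal N(\mu,\sigma^2)$ variables.

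Its proof follows the two halves of the algorithm. It controls an estimated signal-to-noise ratio (SNR), controls the majority direction, and recombines them. We ask: *can the signed update be analyzed directly, from first principles?*

**Our approach.** We write the update as $F(\widehat q)$, where $\widehat q$ is the fraction of nonnegative votes. The three error terms then come from three features of $F$: its value at $\mathbb E\widehat q$, its slope, and its jump at $1/2$.

We make two contributions. First, we give a short, self-contained proof of the whole theorem, with a smaller exponential term (Theorem 1, proved in Appendix A.1). Second, for a range of clamps that includes every value in the source's sweeps, we show that the variance alone suffices and the exponential term can be deleted (Theorem 2, proved in Appendix A.2). The first result does not depend on the second.

## 2 Related Work

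**Sign votes and Gaussian inversion.** The closest work is Appendix A of the source (Lemma 1 and Theorem 2), the only earlier proof of the theorem that we know. We keep its derivative bound and its variance bound. Majority-vote sign descent was analyzed by Bernstein et al. (2018), and Balles & Hennig (2018) relate Gaussian sign probabilities to Adam's scaling. Inverting the Gaussian CDF at an average of bits also appears in distributed mean estimation (Braverman et al., 2016; Vardhan & Mazumdar, 2025).

**Functions of a binomial proportion.** Bounding the mean error of a Lipschitz function through the binomial variance is Kac's argument for Bernstein polynomials (Kac, 1938; see Konstantopoulos et al., 2016, Remark 1). Accounting for a jump separately is standard in that subject (Cheng, 1983; Adell et al., 2024).

**Elementary bounds on wrong decisions.** Our counting step is the classical Bhattacharyya bound for majority vote, in the form used to reduce the error of randomized algorithms (Sipser, 2013, Section 10.2). Theorem 2 uses the folklore fact that moving an estimate to a nearest feasible point at most doubles its distance from any feasible point. A similar factor of two appears for plug-in classifiers (Devroye et al., 1996, Theorem 2.2). None of these devices is new. Our contribution is their use for this theorem.

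## 3 Motivation: A Wrong Majority Crosses One Small Jump

Move the vote fraction from its mean toward $1/2$ and then past it. The update shrinks continuously to its minimum magnitude $\alpha$, flips sign, and grows again. A Lipschitz bound pays for all of the continuous movement, so the flip adds only $2\alpha$. The source's separation of sign from magnitude charges the same flip twice the full magnitude of the clipped target.

The location of the jump also helps. To reach $1/2$, the less likely vote must occur at least half the time. Every such vote pattern obeys the same probability bound, so it is enough to multiply that bound by the total number of patterns.

## 4 The Signed Update as One Function

### 4.1 From vote fractions to updates

Let $\Phi$ and $\varphi$ be the standard normal CDF and density. Put $a(s)=s/\sqrt{1+s^2}$ for $s\in\mathbb R$, and $\operatorname{clip}(x,\ell,r)=\min\{\max\{x,\ell\},r\}$. Fix a clamp $\epsilon_p\in(0,1/4)$ and define

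$$
h(p)=a\Big(\Phi^{-1}\big(\operatorname{clip}(p,\tfrac12+\epsilon_p,1-\epsilon_p)\big)\Big),
\qquad
F(x)=\begin{cases}h(x),&\tfrac12\le x\le1,\\[2pt]-h(1-x),&0\le x<\tfrac12.\end{cases}
\tag{1}
$$

Suppose that $c$ of the $N$ worker momenta are nonnegative. With the scale stabilizer set to zero, as in the source's theorem, the algorithm returns

$$
\widehat u=F(\widehat q),\qquad \widehat q=c/N.
$$

This includes its rule that a tie selects the positive direction. Set

$$
K=\frac1{\varphi(\Phi^{-1}(1-\epsilon_p))},\qquad \alpha=h(\tfrac12)=\min h .
$$

### 4.2 Recovery from finitely many votes

**Assumption 1 (Gaussian workers).** *The $N\ge1$ momenta are independent $\mathcal N(\mu,\sigma^2)$ variables, with $\mu\in\mathbb R$ and $\sigma>0$.*

The votes are then independent Bernoulli variables with mean $q=\Phi(\mu/\sigma)$. The target is $u^\star=a(\mu/\sigma)=\mu/\sqrt{\mu^2+\sigma^2}$. Write

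$$
S=\frac{|\mu|}{\sigma},\qquad
S_{\epsilon_p}=\Phi^{-1}\big(\operatorname{clip}(\Phi(S),\tfrac12+\epsilon_p,1-\epsilon_p)\big),\qquad
\gamma=\Phi(S)-\tfrac12=|q-\tfrac12|.
$$

If $\mu\ge0$, then $F(q)=a(S_{\epsilon_p})$ and $u^\star=a(S)$. If $\mu<0$, both values are negated. In either case,

$$
|F(q)-u^\star|=|a(S_{\epsilon_p})-a(S)|.
\tag{2}
$$

**Theorem 1 (Finite-worker recovery).** *Under Assumption 1, for every $\epsilon_p\in(0,1/4)$,*

$$
\mathbb E|\widehat u-u^\star|\le|a(S_{\epsilon_p})-a(S)|+\frac{K}{2\sqrt N}+2\alpha\,e^{-2N\gamma^2}.
\tag{3}
$$

*In particular, if $\mu,\sigma,\epsilon_p$ are fixed and $\Phi(S)\in[\frac12+\epsilon_p,1-\epsilon_p]$, then $\widehat u\to u^\star$ in $L^1$ as $N\to\infty$.*

The source's Theorem 1 is this statement with $a(S_{\epsilon_p})$ in place of $\alpha$. It follows because $\alpha\le h(\Phi(S))=a(S_{\epsilon_p})$. Moreover, convexity of $\Phi^{-1}$ on $[\frac12,\frac34]$ gives $\alpha\le4\epsilon_p\Phi^{-1}(\frac34)<2.7\,\epsilon_p$. At the source's usual clamp $10^{-4}$ and $S=1$, the coefficient of the exponential falls from $\sqrt2$ to less than $0.00054$.

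**Theorem 2 (Recovery without a tail bound).** *Under Assumption 1, suppose that $\epsilon_p\le\epsilon_0:=1-\Phi(\sqrt{2\ln2})\approx0.1195$. Then every outcome of the vote satisfies*

$$
|\widehat u-u^\star|\le|a(S_{\epsilon_p})-a(S)|+K|\widehat q-q|.
\tag{4}
$$

*Hence (3) holds without its last term.*

The source's sweeps use clamps between $10^{-4}$ and $0.05$, all within this range.

## 5 Comparison with the Original Proof

| Step | Source | Appendix A.1 |
|---|---|---|
| Objects estimated | Majority support, SNR and direction | The signed update |
| Deterministic argument | Lipschitz bound for the SNR, then a sign–magnitude inequality | Slope and jump of $F$ |
| Sampling error | Binomial variance | The same |
| Wrong majority | Hoeffding's inequality, quoted | Number of patterns times a bound on each |
| Coefficient of the exponential | $2a(S_{\epsilon_p})$ | $2\alpha$ |

The original proof is already short once Hoeffding's inequality (Hoeffding, 1963) is granted, so the saving lies mainly in prerequisites and intermediate steps. Our proof needs no SNR lemma, no recombination step and no moment generating function. Theorem 2 also dispenses with estimating the probability of a wrong majority, but only for $\epsilon_p\le\epsilon_0$. The claim of full strength rests on Theorem 1.

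## 6 Conclusion

The finite-worker guarantee for AdaSignSGD is a statement about a Lipschitz function with one jump, evaluated at a binomial proportion. Read this way, it has an elementary proof. Its exponential term is due entirely to the lower clamp, and it is unnecessary at the clamps used in the source's experiments.

## A Elementary Proofs of One-Bit Recovery

### A.1 The full theorem from one jump

*Proof of Theorem 1.* The function $h$ is continuous, and it is flat wherever the clip is active. Elsewhere $h'(p)=a'(s)/\varphi(s)$ with $s=\Phi^{-1}(p)\in[0,\Phi^{-1}(1-\epsilon_p)]$. Since $0<a'\le1$ and $\varphi(s)\ge1/K$, the function $h$ is $K$-Lipschitz.

Thus $F$ is $K$-Lipschitz on each side of $1/2$, where it jumps from $-\alpha$ to $\alpha$. Let $W$ be the event $(\widehat q-\frac12)(q-\frac12)\le0$, which says that $1/2$ lies between $q$ and $\widehat q$. Then

$$
|F(\widehat q)-F(q)|\le K|\widehat q-q|+2\alpha\,\mathbb I[W].
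\tag{5}
$$

For the first term,

$$
\mathbb E|\widehat q-q|\le\sqrt{\operatorname{Var}\widehat q}=\sqrt{q(1-q)/N}\le\frac1{2\sqrt N}.
\tag{6}
$$

For the second, each vote pattern in $W$ has probability

$$
q^c(1-q)^{N-c}=[q(1-q)]^{N/2}\Big(\frac q{1-q}\Big)^{c-N/2}\le[q(1-q)]^{N/2}.
$$

There are at most $2^N$ patterns, so

$$
\Pr(W)\le[4q(1-q)]^{N/2}=(1-4\gamma^2)^{N/2}\le e^{-2N\gamma^2}.
\tag{7}
$$

Taking expectations in (5) and adding (2) proves (3). In the unclipped range, $S_{\epsilon_p}=S$ and $\gamma\ge\epsilon_p>0$, so the right side of (3) tends to zero. ∎

The argument covers ties, both signs of $\mu$, and $\mu=0$ without separate cases.

**Remark 1 (The source's appendix bounds).** Theorem 2 of the source also bounds the distance to the clipped target $u^\star_{\epsilon_p}$, which equals $F(q)$ for $\mu\ne0$ and $0$ for $\mu=0$. Inequality (5) remains true with $u^\star_{\epsilon_p}$ in place of $F(q)$: at $\mu=0$, the event $W$ is certain and $|\widehat u|\le\alpha+K|\widehat q-\frac12|$. Taking expectations, before and after squaring with $(x+y)^2\le2x^2+2y^2$, gives

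$$
\mathbb E|\widehat u-u^\star_{\epsilon_p}|\le\frac K{2\sqrt N}+2\alpha e^{-2N\gamma^2},
\qquad
\mathbb E|\widehat u-u^\star_{\epsilon_p}|^2\le\frac{K^2}{2N}+8\alpha^2e^{-2N\gamma^2}.
$$

These are the source's two bounds, again with $\alpha$ replacing $a(S_{\epsilon_p})$.

### A.2 Small clamps from a nearest point

*Proof of Theorem 2.* Remove the lower clamp from $F$ by setting

$$
G(x)=a\Big(\Phi^{-1}\big(\operatorname{clip}(x,\epsilon_p,1-\epsilon_p)\big)\Big).
$$

Let $b=\Phi^{-1}(1-\epsilon_p)$, so that $b^2\ge2\ln2>1$. Where the clip is inactive,

$$
G'(x)=\sqrt{2\pi}\,e^{r/2}(1+r)^{-3/2},\qquad r=\Phi^{-1}(x)^2\in[0,b^2].
$$

The logarithm of this expression is convex in $r$, so its maximum is at an endpoint. The endpoint values are $Ke^{-b^2/2}$ and $K(1+b^2)^{-3/2}$, both at most $K/2$. Hence

$$
\Delta:=|G(\widehat q)-G(q)|\le\tfrac K2|\widehat q-q|.
$$

For $x\ge\frac12$ we have $G(x)\ge0$ and $F(x)=\max\{G(x),\alpha\}$. For $x<\frac12$ we have $G(x)<0$ and $F(x)=\min\{G(x),-\alpha\}$. So $F(x)$ is a point of $\{y:|y|\ge\alpha\}$ nearest to $G(x)$. Since $F(q)$ belongs to this set,

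$$
|\widehat u-G(\widehat q)|\le|F(q)-G(\widehat q)|\le|F(q)-G(q)|+\Delta .
$$

The triangle inequality now gives

$$
|\widehat u-u^\star|\le2\Delta+|F(q)-G(q)|+|G(q)-u^\star|.
$$

If $q\in[\epsilon_p,1-\epsilon_p]$, then $G(q)=u^\star$. Otherwise $G(q)=F(q)$. Either way, the last two terms sum to $|F(q)-u^\star|$, and (2) yields (4). The bound in expectation follows from (6). ∎

**Remark 2 (The threshold is exact for the pointwise bound).** If $\epsilon_p>\epsilon_0$, then $K<2\sqrt{2\pi}$. Take $N$ even, a tied vote, and $\mu<0$ with $\gamma<\epsilon_p$. The error is $\alpha+a(S)$ and the clipping bias is $\alpha-a(S)$, so (4) would require $2a(S)\le K\gamma$. This fails for small $S$, because $a(S)/\gamma\to\sqrt{2\pi}$ as $S\to0$. The example concerns only the pointwise inequality. We do not settle whether the exponential term can be removed from (3) for $\epsilon_0<\epsilon_p<1/4$.
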